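# Learning to Price Edge Service: Regret Exponents for Smooth Users under Three Business Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** An edge provider sells computation by volume and must learn its unit price from what users buy. Wang, Gao, Wang and Luo gave a policy whose guarantee amounts to regret $\tilde O(T^{3/4})$ over $T$ slots, and classical posted-price methods give $\tilde O(T^{2/3})$. We determine how far these rates can be improved for users with alpha-fair utility and power-law local cost, as in their evaluation. Regret is measured against the best fixed price on the realized demand curves. For a fixed number of users with adversarial states, and a sufficiently low price floor, the minimax regret is $\tilde\Theta(T^{3/5})$. The lower bound already holds for i.i.d. users with square-root utility and quadratic cost. The exponent depends on what the operator observes. It stays at $3/5$ for an Internet service provider that also sees traffic volumes. It falls to $1/2$ for a content provider that also sees usage time and workload. It rises to $2/3$ if each meter reading is replaced by an unbiased bit.

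## 1 Introduction

### 1.1 Background and Motivation

Edge computing lets a Mobile User (MU) buy processor cycles that the handset would otherwise supply. Wang et al. [1] model the resulting market. In every slot, each of $N$ MUs decides how long to use the application of a Content Provider (CP) and how much computation to offload. An Internet Service Provider (ISP) carries the traffic, and an Edge Service Provider (ESP) charges per offloaded cycle.

The pricing policy in [1] treats each candidate price as a separate bandit arm. Optimally tuned, its guarantee bounds the regret by $\tilde O(NT^{3/4})$. The classical approach lowers the exponent to $2/3$, which is optimal for buyers who take one unit or nothing [2]. The MUs evaluated in [1] differ from such buyers in two respects.

- Their utility and cost are smooth, and the ESP meters the exact volume they buy.
- Their demand curves can still have two kinks at unknown prices. At the *saturation kink*, the MU stops using the application for the whole slot. At the *exit kink*, the MU stops offloading.

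The first feature defeats the classical lower bound. The second prevents the use of algorithms for smooth rewards.

**Question 1.** *What is the smallest regret that an ESP can guarantee against these MUs?*

Wang et al. also ask what changes when the ISP or the CP operates the servers. These operators observe more than a third party does.

**Question 2.** *Does the business model change the rate at which the price can be learned?*

### 1.2 Main Results and Key Contributions

Table 1 answers both questions for alpha-fair utility and power-law cost. The lower bounds use square-root utility, quadratic cost and a price floor of at most $1/512$ of the ceiling. The upper bounds allow any positive floor and cover the wider class in Definition 1.

**Table 1. Minimax regret, up to factors polylogarithmic in $T$.**

| Operator | Observation after each sale | Regret |
|---|---|---|
| Third party, sampled meter | one bit whose mean is the volume | $N\sqrt T+(NT)^{2/3}$ |
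| Third party, as in [1] | volume | $N\sqrt T+(NT)^{3/5}$ |
| ISP | volume, content traffic, offloading traffic | $N\sqrt T+(NT)^{3/5}$ |
| CP | volume, usage time, workload | $N\sqrt T$ |

The contributions are as follows.

- *A Limit on Every Policy:* We hide a profitable price in the distribution of saturation kinks, in a way that survives noiseless metering of computation and traffic.
- *A Policy That Meets the Limit:* We split each meter reading into layers and extrapolate each layer at its own resolution. The first row of Table 1 shows that an unbiased bit in place of the reading would not suffice.
- *A Separation between Business Models:* A CP can see both kinks, and attains the full-information rate up to logarithms. Its advantage appears when $T$ is large compared with $N^4$.

Section 2 reviews earlier work, and Section 3 gives the model. Section 4 presents the lower bounds. Sections 5 and 6 present the policies, and Section 7 concludes. The longer proofs are in the appendices.

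## 2 Literature Review

### 2.1 Online Pricing

Blum et al. [3] applied exponential weights to posted prices, and Kleinberg and Leighton [2] identified the exponent $2/3$. The same exponent governs general monotone demand censored by inventory [4]. Dai et al. [5] reach $1/2$ by replacing the single price with a small menu.

For a fixed, $k$ times smooth revenue curve observed with noise, the exponent is $(k+1)/(2k+1)$ [6], which equals $3/5$ at $k=2$. Work on divisible goods has studied welfare [7], finitely many consumer types [8], and an agent with homogeneous valuations [9].

### 2.2 Bandit Techniques

Our weight update combines the confidence bonus of Auer et al. [10] with the product update of [11]. Our testing lemma is the standard argument of [10], and planting small bumps follows [2], [6]. Optimistic estimates adapted to the current weights come from bandit convex optimization [12]. We also borrow the ideas of chaining [13], sampling one level of a telescoping sum [14], adaptive partitions [15], and least-squares estimation for linear bandits [16].

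Our setting differs from [6] in both directions. The upper bounds must handle nondifferentiable curves that change adversarially. The $3/5$ lower bound has no external noise, and must be realized by optimizing MUs in a fixed parametric family. To our knowledge, the last three rows of Table 1 are new.

## 3 System Model

### 3.1 MU Model

There are $N\ge1$ MUs and $T\ge2$ slots. We normalize the largest workload to 1 and the price range to $[p_{\min},1]$, where $0<p_{\min}<1$.

An MU's *state* in a slot consists of a valuation $\theta>0$, a cost sensitivity $\beta>0$, a workload $c\in(0,1]$, data rates $d,r\ge0$, and a shadow price $\lambda\ge0$ for the data cap. Following [1], an MU facing price $p$ chooses usage time $x$ and executing decision $z$ to solve

$$\max_{0\le z\le x\le1}\ \theta u(x)-\beta e\big(c(x-z)\big)-pcz-\lambda(dx+rz).\tag{1}$$

The purchased volume is $D(p)=cz$. We take $u(x)=x^{1-a_1}/(1-a_1)$ and $e(s)=s^{1+a_2}/(1+a_2)$, with $0<a_1<1$ and $a_2>0$. Our policies need only the following property.

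**Definition 1 (Regularity).** Let $\kappa\ge1$. A response is *$\kappa$-regular of order $m$* if

$$D(p)=\big[\min\{c,F(p)\}-L(p)\big]^+,\qquad cx=\min\{c,F(p)\}\ \text{ whenever }D(p)>0.\tag{2}$$

Here $F$ and $L$ are positive $C^m$ functions, $F$ is nonincreasing, $L$ is nondecreasing, and

$$p^i|G^{(i)}(p)|\le i!\,\kappa^iG(p)\qquad(G\in\{F,L\},\ 1\le i\le m).\tag{3}$$

**Lemma 1.** *In every state, the solution of (1) is $\kappa$-regular of every order, with $\kappa=\max\{1/a_1,1/a_2\}$.*

*Proof.* Put $s=c(x-z)$. The objective becomes the strictly concave function
$$[\theta u(x)-(pc+\lambda(d+r))x]+[(p+\lambda r/c)s-\beta e(s)].$$
Without the constraint $s\le cx$, its maximizer has $cx=\min\{c,F\}$ and $s=L$, where
$$F(p)=c\Big(\frac{\theta}{pc+\lambda(d+r)}\Big)^{1/a_1},\qquad L(p)=\Big(\frac{p+\lambda r/c}{\beta}\Big)^{1/a_2}.$$
If this point is infeasible, the constraint binds and $z=0$. This gives (2), which condenses Lemmas 1–4 of [1]. Differentiating the two powers gives (3). ∎

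### 3.2 Business Models

In each slot the operator offers every MU a price. As in [1], the prices may differ across MUs. At the end of the slot it observes, for each MU, one of the following.

- *Sampled meter:* an independently drawn bit with mean $D(p)$.
- *Third party:* $D(p)$.
- *ISP:* $D(p)$ and the traffic volumes $dx$ and $rz$. It is not told $d$ or $x$ separately.
- *CP:* $D(p)$, $x$ and $c$.

The states in a slot may depend arbitrarily on earlier slots, but they are fixed before the slot's prices are drawn. Define

$$V^\star=\max_{p\in[p_{\min},1]}\sum_{n,t}pD_{n,t}(p),\qquad V=\sum_{n,t}p_{n,t}D_{n,t}(p_{n,t}),\qquad \mathrm{Reg}=\mathbb E[V^\star-V].$$

The benchmark uses the realized demand curves. It does not recompute the shadow prices that another price history would have produced.

## 4 Limits of Edge Service Pricing

The *basic market* has $u(x)=2\sqrt x$ and $e(s)=s^2/2$, the functions used in the main evaluation of [1]. It also has $c=r=1$, $\theta,\beta,d\in(0,1]$ and $p_{\min}\le1/512$. The data cap is large enough that $\lambda=0$. Hence

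$$D(p)=\big[\min\{1,\theta^2/p^2\}-p/\beta\big]^+.$$

### 4.1 Basic Idea

We start from a population whose expected revenue is flat at its maximum. Rearranging the saturation kinks within a window of width $\epsilon$ raises the revenue there by order $\epsilon^2$. Heterogeneity in $\beta$ and $d$ conceals which MUs are saturated. As a result, one offer carries information of order $\epsilon^4$ inside the window and $\epsilon^6$ outside it. Searching $1/\epsilon$ windows takes about $\epsilon^{-5}$ offers.

**Definition 2 (Hard Family).** State distributions $\mathbb P_0,\dots,\mathbb P_K$ are *$(\Delta,H)$-hard* if there are disjoint price sets $A_1,\dots,A_K$ with two properties.

1. Under $\mathbb P_k$, for $k\ge1$, every price outside $A_k$ earns in expectation at least $\Delta$ less than the best price.
2. For every $p$, $\sum_{k=1}^K\mathrm{KL}_k(p)\le H$. Here $\mathrm{KL}_k(p)=\mathrm{KL}(Q_0\|Q_k)$, where $Q_k$ is the law of one observation at price $p$ under $\mathbb P_k$.

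### 4.2 Lower Bounds

**Lemma 2.** *Suppose a family with $K\ge4$ is $(\Delta,H)$-hard and $H\le K/(8NT)$. Then every policy has $\mathrm{Reg}\ge\Delta NT/2$ when the states are i.i.d. from some $\mathbb P_k$.*

**Lemma 3.** *There is an absolute constant $c_1>0$ such that, for every $K\ge4$, the basic market contains*

*(a) a $\big(c_1K^{-2},K^{-4}/8\big)$-hard family for the ISP's observations;*

*(b) a $\big(c_1K^{-1},K^{-2}/8\big)$-hard family for the sampled meter.*

**Theorem 1.** *There is an absolute constant $c_0>0$ such that the following hold in the basic market for all $N$ and $T$.*

*(a) Every ISP policy, and hence every third-party policy, has $\mathrm{Reg}\ge c_0(NT)^{3/5}$ for some i.i.d. states.*

*(b) Every policy with a sampled meter has $\mathrm{Reg}\ge c_0(NT)^{2/3}$ for some i.i.d. states.*

*(c) Even if all states are revealed after each slot, every policy has $\mathrm{Reg}\ge c_0N\sqrt T$ for some states that are common to the MUs and i.i.d. across slots.*

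The proofs are in Appendix A. The analysis in [1] uses payments only through their range and conditional mean. Part (b) shows that no analysis of this kind can pass the exponent $2/3$. Part (a) also limits guarantees of the form used in [1].

**Corollary 1.** *Let $N=1$. Suppose that for every $T$ some third-party policy guarantees $\mathbb E[V]\ge\mathbb E[V^\star]/(1+\alpha)-\Phi$ in the basic market, with $\Phi$ independent of $T$. Then $\Phi=\Omega(\alpha^{-3/2})$ as $\alpha\to0$.*

*Proof.* Theorem 1 gives $c_0T^{3/5}\le\alpha T+\Phi$. Take $T=\lfloor(c_0/(2\alpha))^{5/2}\rfloor$. ∎

## 5 Third-Party Pricing Problem

### 5.1 Pricing Policy

#### 5.1.1 Price Candidates and Weights

We index prices by the 2-periodic map
$$P(\xi)=p_{\min}+(1-p_{\min})\sin^2(\pi\xi/2),\qquad\xi\in\mathbb R.$$
Every real index gives a feasible price, and

$$|P'|\le2,\qquad(P')^2\le10P,\qquad|P''|\le5.\tag{4}$$

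The candidates are $\mathcal K=\{0,1/T,\dots,1\}$. An MU's revenue curve is $R(\xi)=P(\xi)D(P(\xi))$. For a distribution $\mu$ on $\mathcal K$, write $\langle\mu,f\rangle=\sum_\xi\mu(\xi)f(\xi)$.

**Definition 3 (Probing Rule).** Given a distribution $\mu$ of full support, a probing rule draws a price $p$. From the resulting observation it forms an estimate $\hat R(\xi)$ for each candidate. Let $\tilde R=\mathbb E\hat R$. The rule has *quality $(B,M)$* if, for every $\mu$ and every admissible response:

- (P1) $\tilde R\ge R-B$ and $|\tilde R|\le2$ on $\mathcal K$.
- (P2) $\langle\mu,\tilde R\rangle\le\mathbb E[pD(p)]+B$.
- (P3) $\mathbb E\hat R^2\le v$ on $\mathcal K$, where $v$ is computed from $\mu$ and $\langle\mu,v\rangle\le M$.

**Algorithm 1.** Set $\eta=\frac12\sqrt{\ln(T+1)/((4+M/N)T)}$ and $\omega_1\equiv1$. In slot $t$:

1. Normalize $\omega_t$ to a distribution $\mu_t$, and let $v_t$ be the corresponding function in (P3).
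2. Apply the probing rule independently to each MU. Let $\hat R_t$ be the average of the $N$ estimates.
3. With $\mathrm{clip}$ denoting projection onto $[-\frac12,\frac12]$, update every candidate by
$$\omega_{t+1}=\omega_t\,\big(1+\mathrm{clip}(\eta\hat R_t)\big)\,\big(1+5\eta^2(4+v_t/N)\big).$$

**Lemma 4.** *With a rule of quality $(B,M)$, Algorithm 1 satisfies*
$$\mathrm{Reg}\le2N+2BNT+8N\sqrt{(4+M/N)\,T\ln(T+1)}.$$

The classical method [2] fits this framework. Draw $\xi\sim\mu$, round it down to a multiple of $\epsilon\le1$, and post the resulting price. Credit each candidate having the same rounding with the price times the sampled bit, divided by the total $\mu$-mass of those candidates. This rule has quality $(2\epsilon,2/\epsilon)$. Taking $\epsilon=(\ln(T+1)/(NT))^{1/3}$ gives the upper bound in the first row of Table 1.

#### 5.1.2 Basic Idea

We want to reduce $B$ to order $\epsilon^2$ while keeping $M$ of order $1/\epsilon$. Extending a chord beyond its endpoints overestimates a concave function. The saturation kink is concave, so it does not harm (P1). We limit the overestimate in (P2) by using shorter chords where $\mu$ is concentrated.

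The exit kink is convex, but it always occurs at volume zero. We can therefore smooth it by transforming the meter reading. Let $H_s(y)=\int_0^{[y]^+}\min\{1,t/s\}\,dt$, and define the *layers*
$$g_0=H_1,\qquad g_j=H_{2^{-j}}-H_{2^{1-j}}\quad(j\ge1).$$
Each $g_j$ vanishes on $(-\infty,0]$, satisfies $0\le g_j'\le1$, and has a $2^j$-Lipschitz derivative. For $y\in[0,1]$ we have $0\le g_j(y)\le2^{-j-1}$ and $\sum_jg_j(y)=y$. Hence
$$R=\sum_{j\ge0}f_j,\qquad f_j(\xi)=P(\xi)\,g_j\big(D(P(\xi))\big).$$
One sale reveals every $f_j$ at the posted index. Deeper layers need shorter chords, and their small amplitude pays for this.

#### 5.1.3 Probing Rule

Fix $\epsilon\in(0,1]$ and put $\epsilon_j=(2/3)^j\epsilon$. For each level $j$, split $\mathcal K$ from left to right into consecutive *blocks*. Start each block with one point. Extend it as long as the extended block has $\mu$-mass and diameter at most $\epsilon_j$.

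Draw $\xi\sim\mu$, and independently draw level $j$ with probability $2^{-j-1}$. Let $I$ be the level-$j$ block containing $\xi$, with left endpoint $l$ and diameter $h$. Choose one of three moves and post $P(\xi')$:

| Move | Probability | Index $\xi'$ | Coefficient $\chi(\tau)$ |
|---|---|---|---|
| 1 | $1/4$ | $l$ | $1+\tau$ |
| 2 | $1/4$ | $l-h$ | $-\tau$ |
| 3 | $1/2$ | $2\xi-l+h/2$ | $0$ |

For each candidate $\zeta=l+\tau h\in I$, with $\tau=0$ if $h=0$, set

$$\hat R(\zeta)=\frac{2^{j+3}}{\mu(I)}\,\chi(\tau)\,f_j(\xi').\tag{5}$$

Set $\hat R=0$ outside $I$. The third move makes $\mathbb E[\xi'\mid\xi,j]=\xi$, which cancels the first-order cost of probing.

### 5.2 Performance Analysis

Below, $|f''|$ denotes the total variation measure of the distributional second derivative.

**Lemma 5.** *There is $\Gamma=O(\kappa^2)$ such that, for every $\kappa$-regular response of order 2, the function $f_j(\xi)-\Gamma2^j\xi^2/2$ is concave on $\mathbb R$, and*
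$$|f_j''|([-1,3])\le\Gamma2^j,\qquad|R''|([-1,3])\le\Gamma.$$

**Lemma 6.** *For these responses, rule (5) has quality $(55\Gamma\epsilon^2,\,160/\epsilon)$.*

Lemmas 4–6 are proved in Appendix B. Combining them with $\epsilon=(\ln(T+1)/(NT))^{1/5}$ gives the following theorem.

**Theorem 2.** *If all responses are $\kappa$-regular of order 2, a third party can guarantee*
$$\mathrm{Reg}=O\Big(N\sqrt{T\ln T}+\kappa^2(NT)^{3/5}(\ln T)^{2/5}\Big).$$
*The policy does not need to know $\kappa$, and the implied constant is absolute.*

An ISP can run the same policy. Theorems 1 and 2 therefore establish the middle rows of Table 1.

## 6 CP-Operated Edge Service

### 6.1 Pricing Policy

The saturation kink occurs at $x=1$. A CP observes $x$ and $c$, so it can smooth this kink as well.

Put $J=\lceil\log_2T\rceil$ and $m=\lceil3\log_2T\rceil+3$. Let $U$ be the average of $m$ independent uniform variables on $[0,1]$. For $0\le j\le J$, define

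$$\sigma_j(y)=\mathbb E\big[(y-2^{-j}U)^+\big],\qquad S_j(p)=\sigma_j\Big(c-\sigma_j\big(c-F(p)\big)-2^{-j}-L(p)\Big).$$

The new layers are $\phi_j(p)=p\,(S_j(p)-S_{j-1}(p))$ for $1\le j\le J$.

**Lemma 7.** *Suppose the response is $\kappa$-regular of order $m$, and put $\rho_j=2^{-j}/(12m\kappa)$.*

*(a) The CP can compute every $\phi_j$ at the posted price.*

*(b) We have $|\phi_j|\le4\cdot2^{-j}$ and $[pD(p)-2/T]^+\le\sum_j\phi_j(p)\le pD(p)$.*

*(c) On every price interval contained in some $[p_0,(1+\rho_j/2)p_0]$, the function $\phi_j$ is within $2^{1-m}$ of a polynomial of degree at most $m$.*

All candidate prices except possibly $P(0)$ lie in $[T^{-2},1]$. They can therefore be partitioned among $O(\ln T/\rho_j)$ intervals as in (c). Let $\mathcal V_j$ be the space of functions on $\mathcal K$ that are polynomials of degree at most $m$ in the price on each interval. Then

$$\dim\mathcal V_j=O(\kappa2^j\ln^3T).\tag{6}$$

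Given $\mu$, let $q=(1-1/T)\mu+(1/T)\,\mathrm{Unif}(\mathcal K)$. Let $\Pi_j(\xi,\xi')=\sum_ie_i(\xi)e_i(\xi')$, where $(e_i)$ is an orthonormal basis of $\mathcal V_j$ in $L^2(q)$. The CP draws $\xi'\sim q$, posts $P(\xi')$, and sets

$$\hat R(\xi)=\sum_{j=1}^J\Pi_j(\xi,\xi')\,\phi_j(P(\xi')).\tag{7}$$

### 6.2 Performance Analysis

From one layer to the next, the dimension bound doubles while the squared amplitude bound falls by a factor of four. The total second moment is therefore polylogarithmic.

**Lemma 8.** *For $\kappa$-regular responses of order $m$, rule (7) has quality $\big(3/T,\,O(\kappa\ln^3T)\big)$.*

Lemmas 7 and 8 are proved in Appendix C. Lemma 4 now gives the following theorem.

**Theorem 3.** *If all responses are $\kappa$-regular of every order and $\kappa$ is known, a CP can guarantee*
$$\mathrm{Reg}=O\Big(N\sqrt{T\ln T}+\sqrt{\kappa NT}\,\ln^2T\Big).$$

Together with Theorem 1(c), this completes Table 1.

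## 7 Conclusion and Future Work

For the MUs evaluated in [1], the regret exponent can be lowered from $3/4$ to $3/5$ and no further. The obstacle is the unobserved point at which an MU's usage time saturates. Traffic volumes do not remove this obstacle, while usage time together with workload does.

Three questions remain open here.

- The upper and lower bounds differ by logarithmic factors.
- Our upper bounds depend on $T$. We do not prove a horizon-free additive loss matching Corollary 1.
- We have not determined the rate for an operator that sees $x$ but not $c$.

## References

[1] Z. Wang, L. Gao, T. Wang, and J. Luo, "Monetizing edge service in mobile Internet ecosystem," arXiv:2009.07475, 2020.

[2] R. Kleinberg and T. Leighton, "The value of knowing a demand curve: Bounds on regret for online posted-price auctions," *FOCS*, 2003.

[3] A. Blum, V. Kumar, A. Rudra, and F. Wu, "Online learning in online auctions," *Theoretical Computer Science*, 2004.

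[4] M. Zhang, Y. Wang, and H. Luo, "Optimal nonparametric dynamic pricing with censored demand and adversarial inventory," arXiv:2609.32949, 2026.

[5] Y. Dai, T. Lin, and A. Slivkins, "The power of two choices in dynamic pricing: As good as full feedback, instance-wise," arXiv:2611.10345, 2026.

[6] Y. Wang, B. Chen, and D. Simchi-Levi, "Multimodal dynamic pricing," *Management Science*, 2021.

[7] A. Roth, A. Slivkins, J. Ullman, and Z. S. Wu, "Multidimensional dynamic pricing for welfare maximization," arXiv:1607.05397, 2016.

[8] O. Shen, "Online revenue maximization with unknown concave utilities," arXiv:2210.00391, 2022.

[9] W. Brown, C. Papadimitriou, and T. Roughgarden, "Online Stackelberg optimization via nonlinear control," arXiv:2406.18805, 2024.

[10] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire, "The nonstochastic multiarmed bandit problem," *SIAM Journal on Computing*, 2002.

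[11] N. Cesa-Bianchi, Y. Mansour, and G. Stoltz, "Improved second-order bounds for prediction with expert advice," *Machine Learning*, 2007.

[12] S. Bubeck, Y. T. Lee, and R. Eldan, "Kernel-based methods for bandit convex optimization," *STOC*, 2017.

[13] N. Cesa-Bianchi, P. Gaillard, C. Gentile, and S. Gerchinovitz, "Algorithmic chaining and the role of partial feedback in online nonparametric learning," *COLT*, 2017.

[14] C.-H. Rhee and P. Glynn, "Unbiased estimation with square root convergence for SDE models," *Operations Research*, 2015.

[15] M. Birman and M. Solomyak, "Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$," *Matematicheskii Sbornik*, 1967.

[16] V. Dani, T. Hayes, and S. Kakade, "The price of bandit information for online optimization," *NIPS*, 2007.

## Appendix A

Multiplying $(\theta,\beta,p)$ by a common factor leaves decisions in the basic market unchanged. In this appendix we multiply them by 512, which changes regret by the same factor. Thus $\theta,\beta,p\le512$, and every price in $[1,2]$ is feasible. The letter $C$ denotes absolute constants.

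### Proof of Lemma 2

By the chain rule, the divergences between the transcript laws under $\mathbb P_0$ and $\mathbb P_k$ average, over $k$, to at most $NTH/K\le1/8$. By Pinsker's and Jensen's inequalities, the total variation distances average to at most $1/4$.

Let $n_k$ be the fraction of offers in $A_k$. Since $\sum_kn_k\le1$,
$$\frac1K\sum_k\mathbb E_k[n_k]\le\frac1K+\frac14\le\frac12.$$
For some $k$, at least half of the offers in expectation therefore lose $\Delta$ against the best price for $\mathbb P_k$. The benchmark $V^\star$ is at least the revenue of that price. ∎

### Proof of Lemma 3(a)

Write $\vartheta=\theta^2$, $b=1/\beta$, $\ell=\ln d$ and $X=\min\{1,\vartheta/p^2\}$. Then $D=[X-bp]^+$.

**Part I: The base distribution.** Under $\mathbb P_0$, let $\vartheta\in[1,4]$ satisfy
$$\Pr(\vartheta>y)=0.475\,y^{-1/2}+0.075\,y^{1/2}\qquad(1\le y<4).$$
This law has atoms at 1 and 4. Between them its density is $(0.2375-0.0375y)y^{-3/2}>0.01$. Independently, let $(b,\ell,\ell')$ be uniform on the box $\mathcal B=[0.02,0.08]\times[-3,0]^2$. The variable $\ell'$ is auxiliary.

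For $p\le2$ we have $X\ge1/4>bp$, so $D=X-bp$. For $p\in[1,2]$, integrating the tail gives $\mathbb E\min\{p^2,\vartheta\}=0.95p+0.05p^3$. Since $\mathbb Eb=0.05$, the expected revenue is exactly $0.95$ on $[1,2]$. For $p<1$ it is $p(1-0.05p)\le0.95$.

**Part II: The alternatives.** Put $\epsilon=3/K$. Fix a smooth function $\varphi\ge0$ with maximum 1 and compact support in $(0,1)$. Let
$$\varphi_k(\vartheta)=\varphi\big((\vartheta-1)/\epsilon-k+1\big),\qquad A_k=\{p:\ 1+(k-1)\epsilon<p^2<1+k\epsilon\}.$$
Fix a smooth probability density $\psi(b,\ell,\ell')$ that is supported in $[0.04,0.06]\times[-2,-1]^2$ and symmetric in $\ell,\ell'$. Obtain $\mathbb P_k$ by adding to $\mathbb P_0$ the signed density
$$-\delta\epsilon^2\varphi_k''(\vartheta)\,\psi(b,\ell,\ell').$$
This density has integral zero and size at most $C\delta$. For a small absolute $\delta>0$, $\mathbb P_k$ is therefore a probability measure with $\mathbb P_k\ge\mathbb P_0/2$.

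Integration by parts gives $\int X\varphi_k''\,d\vartheta=-\varphi_k(p^2)/p^2$. So for $p\le2$ the expected revenue rises by exactly $\delta\epsilon^2\varphi_k(p^2)/p$. For $p\ge2$, every MU's payment $[\vartheta/p-bp^2]^+$ is nonincreasing in $p$. Hence prices outside $A_k$ earn at most $0.95$, while the best price earns at least $0.95+\delta\epsilon^2/2$.

**Part III: Information.** For $p\le1$ we have $x=1$. The observation is then a function of $(b,\ell)$, whose law does not depend on $k$, so $\mathrm{KL}_k(p)=0$.

Now let $1<p\le512$. If $D>0$, then $x=X$. If $D=0$, maximizing $2\theta\sqrt x-\beta x^2/2$ gives $x=\vartheta^{1/3}b^{2/3}<1$. Consider
$$O=\Big(X-bp,\ \ \ell+\ln X,\ \ \ell'+\tfrac13\ln\vartheta+\tfrac23\ln b\Big).$$
Report $[O_1]^+$ as both the volume and the offloading traffic. Report $e^{O_2}$ as the content traffic if $O_1>0$, and $e^{O_3}$ otherwise. By the symmetry in $\ell,\ell'$, this reproduces the law of the ISP's observation under each of $\mathbb P_0,\dots,\mathbb P_K$. By data processing, it suffices to bound the divergence for $O$.

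For fixed $\vartheta$, the map $(b,\ell,\ell')\mapsto O$ has absolute Jacobian $p$. Its inverse $\Theta_O(\vartheta)$ is
$$b=(X-O_1)/p,\qquad\ell=O_2-\ln X,\qquad\ell'=O_3-\tfrac13\ln\vartheta-\tfrac23\ln b.$$
Put $G_O(\vartheta)=\psi(\Theta_O(\vartheta))/p$, with value zero if $b\le0$. On $[1,4]$, the function $G_O$ is $C$-Lipschitz, and $|G_O''|\le C$ on each side of $\vartheta=p^2$. The densities of $O$ under $\mathbb P_k$ and $\mathbb P_0$ differ by
$$\Lambda_k(O)=-\delta\epsilon^2\int\varphi_k''(\vartheta)G_O(\vartheta)\,d\vartheta.$$
One integration by parts gives $|\Lambda_k|\le C\delta\epsilon^2$. If $p\notin A_k$, a second is allowed and gives $|\Lambda_k|\le C\delta\epsilon^3$.

Suppose $\Lambda_k(O)\ne0$. Then $\Theta_O(\vartheta_0)$ lies in the support of $\psi$ for some $\vartheta_0\in(1,4)$. Moving $\vartheta$ by at most $0.02$ within $(1,4)$ changes $b$ and $\ell$ by at most $0.02$, and changes $\ell'$ by less than 1. So $\Theta_O(\vartheta)$ stays in $\mathcal B$. The density of $O$ under $\mathbb P_0$, and hence under $\mathbb P_k$, is thus at least an absolute positive constant at this point.

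All such $O$ lie in a fixed bounded set. Bounding KL divergence by $\chi^2$ divergence gives
$$\mathrm{KL}_k(p)\le C\delta^2\big(\epsilon^4\,\mathbf 1\{p\in A_k\}+\epsilon^6\big).$$
The sum over $k$ is at most $C\delta^2K^{-4}$. This is at most $K^{-4}/8$ for a small absolute $\delta$. ∎

### Proof of Lemma 3(b)

An MU with $\theta=8$ and $\beta\le8$ has demand $[1-p/\beta]^+$. Let $G$ be convex and continuous on $[0,\infty)$ and zero on $[8,\infty)$. Then
$$G(p)=\int_{(0,8]}[1-p/\beta]^+\,\beta\,G''(d\beta).$$
So $G$ is the total demand of a population of such MUs with mass $G(0)$.

Define $D_0=0$ beyond 8, and
$$D_0(p)=\begin{cases}1-p/2,&0\le p\le1,\\ 1/(2p),&1\le p\le2,\\ 4/(9p)+1/18-p/72,&2\le p\le8.\end{cases}$$
This function is convex with $D_0(0)=1$, so it is the mean demand of a distribution $\mathbb P_0$. It has $D_0''\ge8/(9p^3)$ on $(1,8)$ and $D_0'(8^-)=-1/48$. The revenue $pD_0(p)$ attains its maximum $1/2$ throughout $[1,2]$.

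Put $\epsilon=1/(2K)$, $\theta_k=1+(2k-1)\epsilon$ and $A_k=(\theta_k-\epsilon,\theta_k+\epsilon)$. We will realize the mean demand
$$D_k(p)=D_0(p)+\tfrac1{40}\big[\epsilon-|p-\theta_k|\big]^+.$$
Let $Y_k$ be the demand of the MU with $\theta=\theta_k$ and $\beta=512/\theta_k^2$. It reaches zero at $p=8$. The function $D_k-Y_k/20$ is convex, by the following three checks.

- At $\theta_k$, its slope jumps by $-1/20+1/(10\theta_k)\ge0$.
- On $(\theta_k,8)$, we have $Y_k''/20=0.3\,\theta_k^2/p^4\le0.6/p^3\le D_0''$.
- Its slope at $8^-$ is $-1/48+3\theta_k^2/10240<0$.

It is therefore the demand of a population of mass $19/20$. Adding the MU with demand $Y_k$, with mass $1/20$, defines $\mathbb P_k$.

Under $\mathbb P_k$, the price $\theta_k$ beats every price outside $A_k$ by at least $\epsilon/40$. The bit has the same law as under $\mathbb P_0$ outside $A_k$. Inside $A_k$ its mean lies in $[1/4,3/4]$, so
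$$\mathrm{KL}_k(p)\le\tfrac{16}3(\epsilon/40)^2\le K^{-2}/8.$$
Each price lies in at most one $A_k$, which completes the proof. ∎

### Proof of Theorem 1

Parts (a) and (b) follow from Lemmas 2 and 3, with $K=\lceil4(NT)^{1/5}\rceil$ and $K=\lceil4(NT)^{1/3}\rceil$ respectively.

For (c), give all MUs the same state in each slot, drawn from the distribution $\mathbb P_0$ in Lemma 3(a). Every policy earns at most $0.95NT$ in expectation. The prices 1 and 2 each earn exactly this amount.

The difference between their payments is $1+3b-\vartheta/2$, which is bounded, centered and nondegenerate. Let $Z$ be its sum over the $T$ slots. Taking the better of the two prices in hindsight and applying Hölder's inequality gives
$$\mathrm{Reg}\ge\frac N2\,\mathbb E|Z|\ge\frac N2\cdot\frac{(\mathbb EZ^2)^{3/2}}{(\mathbb EZ^4)^{1/2}}=\Omega(N\sqrt T).\qquad∎$$

## Appendix B

### Proof of Lemma 4

Let $\mathbb E_t$ condition on the past and on the states of slot $t$. Put $\tilde R_t=\mathbb E_t\hat R_t$. For a fixed candidate, write
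$$A=\mathrm{clip}(\eta\hat R_t),\qquad\gamma=\eta^2(4+v_t/N).$$
The $N$ estimates are conditionally independent, so $\mathbb E_t(\eta\hat R_t)^2\le\gamma$. Since $|\mathrm{clip}(y)-y|\le y^2/2$, we get $|\mathbb E_tA-\eta\tilde R_t|\le\gamma/2$ and $\mathbb E_tA^2\le\gamma$. Also $\eta\le1/4$, so $|\eta\tilde R_t|\le1/2$.

Using $1+A\le3/2$ and $1/(1+A)\le1-A+2A^2$, we obtain
$$\mathbb E_t\frac{\omega_{t+1}}{\omega_t}\le1+\eta\tilde R_t+8\gamma,\qquad\mathbb E_t\frac{\omega_t}{\omega_{t+1}}\le\frac{1-\eta\tilde R_t+2.5\gamma}{1+5\gamma}\le1-\eta\tilde R_t.$$

Let $W=4+M/N$ and $\Omega=\sum_\xi\omega_{T+1}(\xi)$. The first inequality and Jensen's inequality give
$$\mathbb E\ln\Omega\le\ln(T+1)+\eta\,\mathbb E\sum_t\langle\mu_t,\tilde R_t\rangle+8\eta^2WT.$$
The second shows that $\exp(\eta\sum_t\tilde R_t(\xi))/\omega_{T+1}(\xi)$ has expectation at most 1 for each candidate. Summing over candidates and applying Jensen's inequality gives
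$$\eta\,\mathbb E\max_\xi\sum_t\tilde R_t(\xi)\le\mathbb E\ln\Omega+\ln(T+1).$$
Consequently,
$$\mathbb E\Big[\max_\xi\sum_t\tilde R_t(\xi)-\sum_t\langle\mu_t,\tilde R_t\rangle\Big]\le\frac{2\ln(T+1)}\eta+8\eta WT=8\sqrt{WT\ln(T+1)}.$$

Multiply by $N$. Conditions (P1) and (P2) each add at most $BNT$. Demand is nonincreasing, so rounding the best price down to a candidate price loses at most $2/T$ per offer by (4). This adds $2N$. ∎

### Proof of Lemma 5

Let $w$ be either branch, $c-L$ or $F-L$, on a price interval where the functions occurring in it are below 2. By (3), $|pw'|\le4\kappa$ and $|p^2w''|\le8\kappa^2$. The function $G(p)=p\,g_j(w(p))$ has a Lipschitz derivative, and almost everywhere
$$|G'|\le6\kappa,\qquad|pG''|\le2|pw'|+2^j(pw')^2+|p^2w''|\le32\kappa^22^j.$$
By (4), $|(G\circ P)''|\le350\kappa^22^j$.

Near any index, one of three cases applies.

- If $L>1$, then $f_j$ vanishes.
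- If $L\le1<F$, then $f_j=G\circ P$ for the branch $c-L$.
- If $F,L\le1$, then $f_j$ is the minimum of the two functions $G\circ P$, because $g_j$ is nondecreasing.

Concavity is local and is preserved by minima. Hence $f_j''\le350\kappa^22^j$ in the sense of distributions. By periodicity, $f_j''$ has total mass zero over a period. Its variation there is twice its positive mass, which is $O(\kappa^22^j)$.

For $R$, note that $D$ is continuous and nonincreasing. So $\{R>0\}\cap[-1,1]$ is empty, all of $[-1,1]$, or an interval $(-\xi_0,\xi_0)$. On this set, the same calculation with the identity in place of $g_j$ gives $R''\le350\kappa^2$ and $|R'|\le12\kappa$. Elsewhere $R=0$, and the endpoints contribute atoms of total mass at most $24\kappa$. Periodicity again bounds the variation by $O(\kappa^2)$ per period. ∎

### Proof of Lemma 6

For a candidate $\zeta$, let $I_j(\zeta)$ be its level-$j$ block, and define $l,h,\tau$ from that block. By (5),
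$$\tilde R(\zeta)=\sum_j\tilde f_j(\zeta),\qquad\tilde f_j(\zeta)=(1+\tau)f_j(l)-\tau f_j(l-h).$$

**Condition (P1).** We have $|\tilde f_j|\le2^{-j}$, so $|\tilde R|\le2$. An extended chord lies above a concave function. For the function $\xi^2/2$, the extended chord lies below it at $\zeta$ by $(\zeta-l)(\zeta-l+h)/2\le h^2$. Lemma 5 therefore gives $\tilde f_j\ge f_j-\Gamma2^j\epsilon_j^2$. Since $\sum_j2^j\epsilon_j^2=9\epsilon^2$, we obtain $\tilde R\ge R-9\Gamma\epsilon^2$.

**Condition (P2).** For a block $I$, put $I^*=[l-h,l+3h]\subseteq[-1,3]$. Every level-$j$ block with $h>0$ has mass at most $\epsilon_j$. For any $y$, the level-$j$ blocks with $y\in I^*$ span disjoint subintervals of $[y-3\epsilon_j,y+2\epsilon_j]$. Hence, for every finite positive measure $\nu$,

$$\sum_{I\text{ at level }j}\mu(I)\,h_I\,\nu(I^*)\le5\epsilon_j^2\,\nu([-1,3]).\tag{8}$$

Any two slopes of a function $f$ within $I^*$ differ by at most $|f''|(I^*)$. This gives
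$$\tilde f_j(\zeta)-f_j(\zeta)\le h\,|f_j''|(I^*).$$
The posted index lies in $I^*$, satisfies $|\xi'-\xi|\le2h$, and has conditional mean $\xi$. So the same fact gives
$$R(\xi)-\mathbb E[R(\xi')\mid\xi,j]\le2h\,|R''|(I^*).$$
Applying (8) and Lemma 5 to these two inequalities yields
$$\langle\mu,\tilde R\rangle\le\langle\mu,R\rangle+45\Gamma\epsilon^2\le\mathbb E[R(\xi')]+55\Gamma\epsilon^2.$$

**Condition (P3).** Consider two consecutive blocks at level $j$. Either their masses sum to more than $\epsilon_j$, or their left endpoints differ by more than $\epsilon_j$. The first happens at most $2/\epsilon_j$ times, and the second at most $1/\epsilon_j$ times. So there are at most $4/\epsilon_j$ blocks.

Only one level and one move are used in each offer. Since $(1+\tau)^2+\tau^2\le5$ and $0\le f_j\le2^{-j-1}$,
$$\mathbb E\hat R(\zeta)^2\le v(\zeta):=\sum_j\frac{10\cdot2^{-j}}{\mu(I_j(\zeta))},\qquad\langle\mu,v\rangle\le\frac{40}\epsilon\sum_j\Big(\frac34\Big)^j=\frac{160}\epsilon.\qquad∎$$

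## Appendix C

### Proof of Lemma 7

Write $s=2^{-j}$ and $w=\min\{c,F\}-L$. We have $[y-s]^+\le\sigma_j(y)\le[y]^+$. The outer argument in $S_j$ therefore lies in $[w-s,w]$, and
$$[D-2s]^+\le S_j\le D.$$
Moreover $S_0=0$, because $c\le1$. Telescoping and $2^{-J}\le1/T$ give (b).

If $D=0$, then $S_j=0$. If $D>0$, then (2) gives $L=cx-D$ and $\sigma_j(c-F)=\sigma_j(c-cx)$. This proves (a).

For (c), note that $\sigma_j$ is obtained from $[y]^+$ by $m$ averagings over intervals of length $s/m$. Each averaging turns one derivative into a difference quotient. So $\sigma_j\in C^m$, and $|\sigma_j^{(i)}|\le(2m/s)^{i-1}$ for $1\le i\le m$.

Fix $p$ and define the seminorm
$$\|G\|=\sum_{i=1}^m|G^{(i)}(p)|\,\frac{(\rho_jp)^i}{i!}.$$
Composing Taylor polynomials shows that, whenever $\|G\|\le s/(2m)$,

$$\|\sigma_j\circ G\|\le\sum_{i=1}^m\frac{(2m/s)^{i-1}}{i!}\,\|G\|^i\le2\|G\|.\tag{9}$$

If $L(p)>1$, then $S_j$ vanishes near $p$. Otherwise (3) gives $\|L\|\le2\kappa\rho_j$. Similarly, if $F(p)>1$, then $\sigma_j(c-F)$ vanishes near $p$. Otherwise (3) and (9) give $\|\sigma_j(c-F)\|\le4\kappa\rho_j$.

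Thus, when $L(p)\le1$, the outer argument has seminorm at most $6\kappa\rho_j=s/(2m)$, and (9) applies. In all cases $\|S_j\|\le1$. In particular,
$$|S_j^{(m)}(p)|/m!\le(\rho_jp)^{-m}.$$
By Taylor's theorem, $S_j$ is within $2^{-m}$ of a polynomial of degree at most $m-1$ on each interval in (c). The same holds for $S_{j-1}$, since $\rho_{j-1}=2\rho_j$. Subtracting and multiplying by $p\le1$ proves (c). ∎

### Proof of Lemma 8

Orthonormality gives
$$\sum_{\xi'}q(\xi')\Pi_j(\xi,\xi')^2=\Pi_j(\xi,\xi),\qquad\sum_\xi q(\xi)\Pi_j(\xi,\xi)=\dim\mathcal V_j.$$
The first identity implies $\Pi_j(\xi,\xi)\le1/q(\xi)\le4T^2$.

The expectation of the $j$th term in (7) is the orthogonal projection of $\phi_j\circ P$ onto $\mathcal V_j$. By Lemma 7(c) and the Cauchy–Schwarz inequality, it differs from $\phi_j\circ P$ by at most $2^{1-m}(1+2T)$ at every candidate. Since $J\le T$ and $2^{-m}\le1/(8T^3)$, these errors sum to at most $1/T$.

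Lemma 7(b) now gives $R-3/T\le\tilde R\le R+1/T$ and $|\tilde R|\le2$. Also $\langle\mu,R\rangle\le\langle q,R\rangle+1/T$. So (P1) and (P2) hold with $B=3/T$.

Finally, $\sum_{j\ge1}2^{-j/2}<3$. The Cauchy–Schwarz inequality and Lemma 7(b) give
$$\mathbb E\hat R(\xi)^2\le v(\xi):=48\sum_{j=1}^J2^{-3j/2}\,\Pi_j(\xi,\xi).$$
Since $\mu\le2q$, equation (6) yields
$$\langle\mu,v\rangle\le96\sum_j2^{-3j/2}\dim\mathcal V_j=O(\kappa\ln^3T).$$
This proves (P3). ∎
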